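# How many agents must a control observe? Lower and upper bounds for networks with pairwise interaction through controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Brownian agents in $\mathbb R^d$ who minimize a convex cost made of individual terms and of a radial pairwise interaction between their controls. Instead of asking each pair to interact with strength $O(1/N)$, we only bound the total force on each agent. Each agent observes $k$ agents chosen in advance. It uses either a state feedback with a fixed Lipschitz constant, or an arbitrary adapted function of their initial states and noises. For $d\ge2$ and $16\le k\le N/2$, we construct a network of maximal degree at most four on which all such controls lose at least $c/((\log k)^2\log\log k)$. Conversely, on every network of bounded degree a loss $C/(\log k)^2$ is attained, with a Lipschitz constant independent of $N$ and $k$. If the norms of the Hessians of the interactions sum to at most $\kappa\geq1$ at each agent, both bounds acquire a factor $k^{-\Theta(1/\sqrt\kappa)}$.

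## 1. Introduction

An optimal control for a large cooperative system usually requires every agent to monitor all the others. We ask how much is lost when each agent monitors only some of them. We work in the model that Devey [Dev25] introduced with the electrical grid in mind, where the agents are coupled by a convex penalty on the differences of their controls.

The agents $i=1,\dots,N$ are the vertices of a graph with edge set $E$. Their states in $\mathbb R^d$ follow
$$dX^i_t=\alpha^i_t\,dt+dW^i_t,\qquad X^i_0=Z^i, \tag{1.1}$$
and they minimize
$$J(\alpha)=\frac1N\,\mathbb E\Big[\int_0^T\Big(\frac12\sum_i|\alpha^i_t|^2+F(\alpha_t)\Big)dt+\sum_i g_i(X^i_T)\Big],\qquad F(a)=\sum_{e=(i,j)\in E}h_e(a^j-a^i). \tag{1.2}$$
In the notation of [Dev25], $h_{ij}=h_{ji}=\frac N2h_e$, the aggregate term $f_0$ is zero, and the terminal cost is separable. Thus the only coupling is through the controls. We write $\mathcal V$ for the full-information value and call $J(\alpha)-\mathcal V$ the *loss* of $\alpha$.

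**Distributed controls on dense networks.** A control is distributed if each agent uses only its own state. For interaction through states, Jackson and Lacker [JL25] bounded the loss of the best distributed control by the cross derivatives of the costs. Devey treated interaction through controls. She obtained a loss $O(N^{-1/2})$ when the derivatives of the $h_{ij}$ are bounded independently of $N$, under a smallness condition on the Hessian of the terminal cost and a Poincaré inequality for the initial law.

In that regime every pair interacts with strength $O(1/N)$. In an electrical network, by contrast, each node has a few lines whose strength is of order one. A hypothesis covering both cases is a bound on the total strength at each agent. Distributed controls need not be nearly optimal under it, since two strongly coupled agents gain by watching each other. One may still hope to recover the rate $N^{-1/2}$ by letting each agent watch a modest number of others.

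**Local controls on sparse networks.** This hope has some support. For linear-quadratic systems on graphs of subexponential growth, the loss decays exponentially in the observation radius [SLQ+23]. On graphs of polynomial growth, polylogarithmic resources per agent give any prescribed accuracy [ZM26]. Local approximations for games on sparse graphs are obtained in [NT26, CR26].

Obstructions are known for communication of limited radius, in distributed optimization [SBB+17] and in binary coordination games [HRT26]. A lower bound in terms of the radius, however, says nothing about an agent that observes a few well-chosen distant agents.

**Our work and contribution.** We let each agent observe any $k$ agents, fixed in advance, and we consider two classes of controls:

- state feedbacks whose Lipschitz constant is at most a fixed, sufficiently large $K$;
- arbitrary adapted functions of the observed initial states and noises.

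Suppose that, at each agent, the gradients of the potentials have total size at most $1$ and their Hessians have total size at most $\kappa\in[1,\infty]$. Let $d\ge2$ and $16\le k\le N/2$. For either class, the worst case of the optimal loss over networks with a fixed degree bound $\Delta\ge4$ lies between
$$\frac{c\,k^{-C/\sqrt\kappa}}{(\log k)^2\log\log k}\qquad\text{and}\qquad\frac{C\,k^{-c/\sqrt\kappa}}{(\log k)^2}. \tag{1.3}$$

In particular, the rate $N^{-1/2}$ does not extend to sparse networks within these classes, even if every agent observes half of the population. It fails as soon as $\kappa$ is a large constant. For $\kappa=(\log N)^2$, the loss can be as large as $(\log N)^{-2-o(1)}$.

The lower bound is the main result, and it uses the radial form of the potentials. Think of the controls as points of the plane and of the potentials as cables. A taut cable transmits only the component of a small displacement along its own direction. We place the points on a circle so that, by Thales' theorem, each agent receives two orthogonal cables and sends out two orthogonal cables, rotated by $\pi/4$. On a butterfly graph, such a network computes an orthogonal transform similar to the fast Walsh–Hadamard transform. Many optimal controls then depend to a comparable degree on the noise of most of the population.

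It is known that spring and truss networks can realize very general linear responses [GMO11, KZ17]. Here the potentials must be convex and the forces bounded, and the errors must be small enough to give the sharp exponent $2$ in (1.3).

The upper bound adapts standard tools: the primal–dual algorithm of [CP11] in the proximal form of [HY12], smoothing and restarts [Nes05, AH16], and random sparsification [BK96]. Decay at rate $1/\sqrt\kappa$ in the graph distance goes back to [DMS84].

**Outline of the paper.** Section 2 states the hypothesis and the two theorems. Section 3 collects preliminary facts. Section 4 proves the lower bound and Section 5 the upper bound.

## 2. Hypothesis and Main Theorems

The initial states $Z^i$ are square integrable, the $W^i$ are standard $d$-dimensional Brownian motions, and all of these are independent. For a set $S$ of agents, $\mathbb F^S$ is the augmented filtration generated by $(Z^j,W^j)_{j\in S}$. We write $\mathbb F=(\mathcal F_t)$ when $S$ contains all agents. A *control* is a square-integrable $\mathbb F$-progressive process, and $\mathcal V$ is the infimum of $J$ over all controls.

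We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $\mathbb R^d$ and $(\mathbb R^d)^N$. Hessians are measured in operator norm. Each edge is listed once, with an orientation. From now on, $c$ and $C$ are positive constants that depend only on $T$ and $d$.

**Assumption 2.1.** Let $\kappa\in[1,\infty]$.

1. Each potential is $h_e=\tilde h_e(|\cdot|)$, where $\tilde h_e$ is $C^2$, convex and nondecreasing, $\tilde h_e(0)=\tilde h_e'(0)=0$, and $D^2h_e$ is bounded.
2. For every agent $i$,
$$\sum_{e\ni i}\|Dh_e\|_\infty\le1,\qquad\sum_{e\ni i}\|D^2h_e\|_\infty\le\kappa .$$
3. Each $g_i$ is $C^2$, convex and bounded from below, with $|Dg_i|\le1$ and $D^2g_i\le I$.

Such a model satisfies [Dev25, Assumption 2.1] with $C_G=1$.

**Definition 2.2.** In both classes below, $S_1,\dots,S_N$ are arbitrary deterministic sets of at most $k$ agents. They may depend on the model.

- $\mathcal A_{k,K}$ consists of the controls $\alpha_t=a(t,X_t)$, where $a$ is Borel, $a(\cdot,0)$ is bounded, $a^i$ depends only on $t$ and $(x^j)_{j\in S_i}$, and $\|a(t,x)-a(t,x')\|\le K\|x-x'\|$.
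- $\mathcal B_k$ consists of the controls for which $\alpha^i$ is $\mathbb F^{S_i}$-progressive for every $i$.

The optimal full-information feedback belongs to $\mathcal A_{N,1}$, by [Dev25, Lemmas 3.1 and 3.7]. The distributed feedback constructed in [Dev25, Section 4] is also $1$-Lipschitz. Every distributed control, Lipschitz or not, belongs to $\mathcal B_1$.

**Theorem 2.3.** *Let $d\ge2$, $\kappa\in[1,\infty]$, $K\ge1$ and $16\le k\le N/2$. There is a model satisfying Assumption 2.1, on a graph of maximal degree at most $4$ and with $Z=0$, in which every $\alpha\in\mathcal A_{k,K}\cup\mathcal B_k$ satisfies*
$$J(\alpha)-\mathcal V\ \ge\ \frac{c}{K^{7}}\;\frac{k^{-C/\sqrt\kappa}}{(\log k)^2\log\log k}.$$

**Theorem 2.4.** *Let $d\ge1$. There is $K_0$, depending only on $T$ and $d$, with the following property. Suppose that Assumption 2.1 holds, that $k\ge16$, and that the graph has maximal degree at most $\Delta$, where $\Delta\geq2$. Then each of $\mathcal A_{k,K_0}$ and $\mathcal B_k$ contains a control with*
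$$J(\alpha)-\mathcal V\le C\Big(\frac{\log\Delta}{\log k}\Big)^2k^{-c/(\sqrt\kappa\log\Delta)}. \tag{2.1}$$
*Whatever the degrees, each of the two classes also contains a control with*
$$J(\alpha)-\mathcal V\le C\Big(\frac{\log\log k}{\log k}\Big)^2. \tag{2.2}$$

The two theorems give (1.3). They also show that, for $d\ge2$ and $\kappa=\infty$, the number of observations needed in either class to guarantee a loss $\varepsilon$ for all $N$ is $\exp(\varepsilon^{-1/2+o(1)})$.

**Remark 2.5.** The cross derivatives of our terminal cost vanish. Condition (2.5) of [Dev25] also restricts its diagonal second derivatives, which we do not require. This is not what makes the loss large when all edges are weak, as the following argument shows.

Let $\bar\alpha$ minimize $J$ among the controls with $S_i=\{i\}$. The $i$-th component of the gradient of $NJ$ at $\bar\alpha$ is $D_iF(\bar\alpha_t)-\mathbb E[D_iF(\bar\alpha_t)\mid\mathcal F^{\{i\}}_t]$. By conditional independence, its second moment is at most $\sum_{e\ni i}\|Dh_e\|_\infty^2$. Strong convexity then gives $J(\bar\alpha)-\mathcal V\le\frac T2\max_e\|Dh_e\|_\infty$. So, under Assumption 2.1, a large loss requires strong edges.

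**Remark 2.6.** Besides the factors $\log\log k$, we leave two questions open.

- Theorem 2.3 does not cover state feedbacks of unlimited gain, which could use the states as communication channels.
- It does not cover $d=1$. There the linearized interaction is a scalar graph Laplacian, whose resolvent is a stochastic matrix. Each row of such a matrix has squared norm at most $1/k$ outside its $k$ largest entries, so our construction has no direct scalar analogue.

## 3. Preliminary Results

Put $L(a)=\frac12\|a\|^2+F(a)$ and
$$\mathcal E(a,y)=L(a)+\langle a,y\rangle-\min_{a'}\{L(a')+\langle a',y\rangle\}\ge0 .$$
Let $u(t,x)$ be $N$ times the full-information value function. We use the following standard facts; see [FS06] and [Dev25, Sections 3 and 4]. The function $u$ is continuous, is $C^{1,2}$ for $t<T$, has bounded gradient, and solves
$$\partial_tu+\tfrac12\operatorname{tr}D^2u+\min_a\{L(a)+\langle a,Du\rangle\}=0,\qquad u(T,x)=\sum_ig_i(x^i).$$
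By Itô's formula, $N\mathcal V=\mathbb E\,u(0,Z)$, so $\mathcal V$ is the lifted value of [Dev25]. Moreover, every control satisfies
$$N\big(J(\alpha)-\mathcal V\big)=\mathbb E\int_0^T\mathcal E\big(\alpha_t,Du(t,X_t)\big)\,dt. \tag{3.1}$$

Since $L$ is $1$-strongly convex, $\mathcal E(a,\cdot)$ has a $1$-Lipschitz gradient. Being nonnegative, it satisfies $\|D_y\mathcal E\|^2\le2\mathcal E$. Hence
$$\mathcal E(a,y)\le2\,\mathcal E(a,y')+\|y-y'\|^2. \tag{3.2}$$

The next lemma is the truncation argument of [Dev25, Lemma 3.9]. Let $\Pi$ project each component $a^i$ onto the closed unit ball $\mathbb B$ of $\mathbb R^d$.

**Lemma 3.1.** *Under items 1 and 3 of Assumption 2.1, $J(\Pi\alpha)\le J(\alpha)$. If $|y^i|\le1$ for all $i$, then also $\mathcal E(\Pi a,y)\le\mathcal E(a,y)$.*

*Proof.* The projection does not increase distances, so $F(\Pi a)\le F(a)$. Moreover $\frac12|a^i|^2-\frac12|\Pi a^i|^2\ge|a^i-\Pi a^i|$. This gain pays for the change in $g_i$, or in $y^i\cdot a^i$. ∎

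**Lemma 3.2.** *Let $\mathsf L_R$ be the graph Laplacian of the path with $R$ vertices. For $\kappa_0>0$, put $\Gamma=(I+\kappa_0\mathsf L_R)^{-1}$ and $\vartheta=R/\sqrt{\kappa_0}$. Then*
$$\frac{e^{-\vartheta}}R\le\Gamma_{\ell\ell'}\le\frac{e^{\vartheta}}R,\qquad\kappa_0\,|\Gamma_{\ell+1,\ell'}-\Gamma_{\ell\ell'}|\le1 .$$

*Proof.* Fix $\ell'$ and put $\gamma_\ell=\Gamma_{\ell\ell'}$, $\gamma_0=\gamma_1$ and $\gamma_{R+1}=\gamma_R$. Then
$$\gamma_\ell+\kappa_0(2\gamma_\ell-\gamma_{\ell-1}-\gamma_{\ell+1})=\mathbf 1_{\ell=\ell'},\qquad1\le\ell\le R .$$
Summing these equations gives $\sum_{\ell=1}^R\gamma_\ell=1$.

Let $\nu>0$ solve $2\kappa_0(\cosh\nu-1)=1$, so that $\nu\le\kappa_0^{-1/2}$. The sequence $\gamma_\ell$ is proportional to $\cosh(\nu(\ell-\frac12))$ for $\ell\le\ell'$, and to $\cosh(\nu(R+\frac12-\ell))$ for $\ell\ge\ell'$. Its terms are therefore positive, and consecutive terms have ratio between $e^{-\nu}$ and $e^\nu$. Their mean is $1/R$, which proves the first claim.

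Summing the first $\ell$ equations gives $\kappa_0(\gamma_\ell-\gamma_{\ell+1})=\mathbf 1_{\ell'\le\ell}-\sum_{l=1}^{\ell}\gamma_l\in[-1,1]$. ∎

## 4. Proof of the lower bound

We construct a model, a constant control $m$, and a small random correction $w$. We show that a control cannot compete with $m+w$ unless it is close to it. We then show that no control using $k$ observations per agent is close to it. For a process $v$, write
$$[v]_t^2=\mathbb E\int_0^t\|v_s\|^2ds,\qquad[v]=[v]_T .$$

### 4.1. The network

Let $q\ge1$ be the largest integer with $8q2^q\le k$, and set
$$n=2^q,\qquad R=\lfloor2k/n\rfloor,\qquad\kappa_0=\min(\kappa/4,R^2),\qquad\vartheta=R/\sqrt{\kappa_0}.$$
Then
$$16q\le R\le64q\le C\log k,\qquad\kappa_0\ge\tfrac14,\qquad1\le\vartheta\le1+\frac{C\log k}{\sqrt\kappa}. \tag{4.1}$$
A tension $\tau\in(0,1/100]$ will be chosen in Section 4.5. No constant depends on it. Put
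$$\sigma^2=\frac{\tau^2}{32\log(R^2/\tau)},\qquad\beta=\frac\sigma{\sqrt R}\le\tau. \tag{4.2}$$

*The graph.* A block has $nR\le2k$ agents $(\ell,\xi)$. The layer $\ell$ ranges over $2q-R<\ell\le2q$, and $\xi\in\{\pm1\}^q$. Edges go from layer $\ell$ to layer $\ell+1$ and are of two kinds.

- If $0\le\ell<q$, a *cable* joins $(\ell,\xi)$ to each of the two agents $(\ell+1,\xi')$ for which $\xi'$ agrees with $\xi$ outside coordinate $\ell+1$. These layers form a butterfly graph.
- Otherwise, a *spring* joins $(\ell,\xi)$ to $(\ell+1,\xi)$.

The network consists of $\lfloor N/(nR)\rfloor$ disjoint blocks, and the remaining agents are isolated. All degrees are at most $4$, so
$$\sum_{e=(i,j)}|v^j-v^i|^2\le8\|v\|^2. \tag{4.3}$$

Agents with $\ell\le0$ are *sources*, and agents with $\ell>q$ are *receivers*. There are at least $Nq/(2R)\ge N/128$ receivers in total. The number of sources in each block is
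$$n(R-2q)\ge2k-3qn\ge k+nR/4. \tag{4.4}$$

*The constant control.* Identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^d$, and let $\mathbf u_\ell=(\cos\frac{\pi\ell}4,\sin\frac{\pi\ell}4)$. For $0\le\ell\le q$, set
$$m^{(\ell,\xi)}=\tfrac12\,\xi_1\cdots\xi_q\;\mathbf u_\ell .$$
Extend $m$ so that it is constant along springs and vanishes at isolated agents.

For a cable $e=(i,j)$, write $m^j-m^i=\lambda_e\theta_e$, with $\lambda_e>0$ and $|\theta_e|=1$. The length $\lambda_e$ is $\sin\frac\pi8$ or $\cos\frac\pi8$, so $\lambda_e\ge\frac13$. Put $P_e=\theta_e\theta_e^\top$ for a cable and $P_e=I$ for a spring.

*The potentials.* Fix an odd $C^1$ function $\psi$ such that $0\le\psi'\le1$, $\psi(s)=s$ on $[0,\frac12]$, and $\psi=1$ on $[2,\infty)$. Define $\tilde h_e(0)=0$ and
$$\tilde h_e'(s)=\begin{cases}\tau\,\psi(\kappa_0s/\tau)&\text{for a spring},\\ \tau+\tau\,\psi\big(\kappa_0(s-\lambda_e)/\tau\big)&\text{for a cable}.\end{cases}$$
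For a cable, $\tilde h_e$ vanishes on $[0,\frac14]$, and we extend it by zero to negative arguments. In both cases $\tilde h_e'(0)=0$, $0\le\tilde h_e'\le2\tau$ and $0\le\tilde h_e''\le\kappa_0$. Hence $\|Dh_e\|_\infty\le2\tau$ and $\|D^2h_e\|_\infty\le\kappa_0$. Items 1 and 2 of Assumption 2.1 follow.

*The terminal costs.* Let $G(x)=\log\cosh x_1+\log\cosh x_2$ and $b=m+DF(m)$. Then $|b^i|\le\frac12+4\tau$. Define
$$g_i^0(x)=-b^i\cdot x+\beta\,\mathbf 1_{\{i\text{ is a source}\}}\,G(x-Tm^i).$$
We write $J^0$ for the cost (1.2) with these terminal costs and with $Z=0$. The functions $g_i^0$ need not be bounded from below; we correct this in Section 4.5.

### 4.2. The linear response

For $v\in(\mathbb R^2)^N$, let $v_\ell\in(\mathbb R^2)^n$ be its restriction to layer $\ell$ of a given block. Define a map $U_\ell$ from layer $\ell$ to layer $\ell+1$ by
$$(U_\ell x)^j=\sum_{i:\,e=(i,j)\in E}P_ex^i .$$

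**Lemma 4.1.** *Each $U_\ell$ is orthogonal. For the edges $e=(i,j)$ from layer $\ell$ to layer $\ell+1$,*
$$P_e(v^j-v^i)=P_e(v_{\ell+1}-U_\ell v_\ell)^j,\qquad\sum_e|P_e(v^j-v^i)|^2=\|v_{\ell+1}-U_\ell v_\ell\|^2. \tag{4.5}$$
*Every $2\times2$ block $Q_{\xi\xi'}$ of $Q=U_{q-1}\cdots U_0$ has squared Frobenius norm $2/n$.*

*Proof.* For springs, $U_\ell=I$ and (4.5) is clear. Let $0\le\ell<q$. The two cables leaving $i$ have directions $\pm\frac12\mathbf u_{\ell+1}-m^i$. The inner product of these vectors is $|m^i|^2-\frac14=0$. In the same way, the two cables entering $j$ are orthogonal.

It follows that $\theta_e\cdot(U_\ell x)^j=\theta_e\cdot x^i$, and that
$$\|U_\ell x\|^2=\sum_e(\theta_e\cdot x^i)^2=\|x\|^2 .$$
Both identities in (4.5) follow as well.

Modulo $\pi/2$, every cable leaving layer $\ell$ has polar angle $(2\ell+1)\pi/8$. Consecutive cables therefore satisfy $|\theta_e\cdot\theta_{e'}|=2^{-1/2}$. There is exactly one directed path $e_1,\dots,e_q$ from $(0,\xi')$ to $(q,\xi)$. Hence
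$$Q_{\xi\xi'}=P_{e_q}\cdots P_{e_1}=\pm2^{-(q-1)/2}\,\theta_{e_q}\theta_{e_1}^\top .\qquad∎$$

Let $\mathcal L$ be the symmetric operator on $(\mathbb R^2)^N$ defined by $\langle v,\mathcal Lv\rangle=\sum_e|P_e(v^j-v^i)|^2$. Put
$$\zeta^i_t=-\beta\,\mathbf 1_{\{i\text{ is a source}\}}\,\mathbb E\big[DG(W^i_T)\mid\mathcal F_t\big],\qquad w_t=(I+\kappa_0\mathcal L)^{-1}\zeta_t .$$
The process $w$ is bounded and progressive.

At a fixed time $t$, the two coordinates of $\zeta^i_t$, over all sources $i$, are independent, centered and bounded by $\beta$. Their variance is $\beta^2\varsigma(t)$, where
$$\varsigma(t)=\operatorname{Var}\big(\mathbb E[\tanh B_T\mid B_t]\big)$$
for a real Brownian motion $B$. Since $\mathbb E[B_t\tanh B_T]=t\,\mathbb E[\tanh'B_T]$, the Cauchy–Schwarz inequality gives
$$ct\le\varsigma(t)\le1. \tag{4.6}$$

Define orthogonal maps by $O_0=I$ and $O_{\ell+1}=U_\ell O_\ell$. Thus $O_\ell=I$ on the sources and $O_\ell=Q$ on the receivers. By (4.5), the substitution $v_\ell=O_\ell\tilde v_\ell$ turns $\mathcal L$ into $\mathsf L_R\otimes I$ on each block. With the matrix $\Gamma$ of Lemma 3.2, now indexed by the layers, we obtain
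$$w_{t,\ell}=O_\ell\sum_{\ell'\le0}\Gamma_{\ell\ell'}\,\zeta_{t,\ell'}. \tag{4.7}$$

Finally, set
$$\pi_e=\kappa_0P_e(w^j-w^i),\qquad\Lambda_t^2=\frac{N\sigma^2}{R^2}\int_0^t\varsigma(s)\,ds .$$
The vector $\pi_e$ is the linearized change of the force along $e$.

**Lemma 4.2.** *We have $[w]_t\le2e^\vartheta\Lambda_t$. At every time and for every edge,*
$$\mathbb E\big[|\pi_e|^2\mathbf 1_{\{|\pi_e|>\tau/2\}}\big]\le C\tau\sigma^2/R^2 .$$

*Proof.* By (4.7) and Lemma 3.2,
$$\mathbb E\|w_{t,\ell}\|^2\le R\cdot\frac{e^{2\vartheta}}{R^2}\cdot2n\beta^2\varsigma(t)=\frac{2n\sigma^2e^{2\vartheta}\varsigma(t)}{R^2}.$$
Summing over layers and blocks, and integrating in time, gives the first claim.

By (4.5) and (4.7),
$$\pi_e=P_e\Big(O_{\ell+1}\sum_{\ell'\le0}\kappa_0(\Gamma_{\ell+1,\ell'}-\Gamma_{\ell\ell'})\,\zeta_{t,\ell'}\Big)^j .$$
Each coordinate of $\pi_e$ is thus a linear combination of the coordinates of $\zeta_t$. By Lemma 3.2, the squares of the coefficients sum to at most $R$. Since $R\beta^2=\sigma^2$, Hoeffding's inequality gives $\mathbb P(|\pi_e|>x)\le4e^{-x^2/(4\sigma^2)}$.

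By the Cauchy–Schwarz inequality, the expectation in the statement is at most $C\sigma^2e^{-\tau^2/(32\sigma^2)}$. By (4.2), this equals $C\sigma^2\tau/R^2$. ∎

### 4.3. Bound for the linearization error

**Proposition 4.3.** *Every control $m+v$ satisfies*
$$N\big(J^0(m+v)-J^0(m+w)\big)\ge\frac14[v-w]^2-C_1\,\tau e^{2\vartheta}\,\frac{N\sigma^2}{R^2},$$
*where $C_1$ depends only on $T$ and $d$.*

*Proof.* Fix a time and an edge $e=(i,j)$. Put $z=m^j-m^i$, $x=v^j-v^i$ and $y=w^j-w^i$. Define the truncated force
$$\pi_e^*=\tau\,\psi(|\pi_e|/\tau)\,\frac{\pi_e}{|\pi_e|},$$
with $\pi^*_e=0$ if $\pi_e=0$. Then $|\pi_e^*-\pi_e|\le|\pi_e|\mathbf 1_{\{|\pi_e|>\tau/2\}}$. We claim that
$$h_e(z+x)-h_e(z+y)\ge\big(Dh_e(z)+\pi_e^*\big)\cdot(x-y)-3\tau|y|^2. \tag{4.8}$$

For a spring, $z=0$ and $Dh_e(y)=\pi_e^*$, so (4.8) follows from convexity. For a cable, we use
$$|z+x|\ge\lambda_e+\theta_e\cdot x,\qquad|z+y|\le\frac{\lambda_e^2+|z+y|^2}{2\lambda_e}=\lambda_e+\theta_e\cdot y+\frac{|y|^2}{2\lambda_e}.$$
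The function $\tilde h_e$ is convex, nondecreasing and $2\tau$-Lipschitz on $\mathbb R$. Therefore
$$h_e(z+x)-h_e(z+y)\ge\tilde h_e'(\lambda_e+\theta_e\cdot y)\,\theta_e\cdot(x-y)-\frac{\tau|y|^2}{\lambda_e}.$$
Here $\tilde h_e'(\lambda_e+\theta_e\cdot y)\,\theta_e=\tau\theta_e+\pi_e^*$ and $Dh_e(z)=\tau\theta_e$. This proves (4.8).

Define $\rho$ by $\langle\rho,v\rangle=\sum_e(\pi_e^*-\pi_e)\cdot(v^j-v^i)$ for all $v$. By (4.3) and Lemma 4.2, $[\rho]^2\le C\tau N\sigma^2/R^2$. We sum (4.8) over the edges and add the quadratic cost. Since $m+DF(m)=b$ and $w+\kappa_0\mathcal Lw=\zeta$, we get
$$L(m+v)-L(m+w)\ge\langle b+\zeta+\rho,\,v-w\rangle+\tfrac12\|v-w\|^2-24\tau\|w\|^2. \tag{4.9}$$

We turn to the terminal costs. Under $m+w$, the terminal state of agent $i$ is $Tm^i+W^i_T+\int_0^Tw^i_t\,dt$. At this point, $Dg_i^0$ differs from
$$-b^i+\beta\,\mathbf 1_{\{i\text{ is a source}\}}DG(W^i_T)$$
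by at most $\beta|\int_0^Tw^i_t\,dt|$. We use the convexity of $g_i^0$ and the fact that $v-w$ is adapted. The expected sum of the terminal costs under $m+v$, minus the same quantity under $m+w$, is then at least
$$-\mathbb E\int_0^T\langle b+\zeta_t,\,v_t-w_t\rangle\,dt-\beta T\,[w]\,[v-w].$$

Adding this to the integrated form of (4.9), the terms in $b+\zeta$ cancel. We obtain
$$\begin{aligned}N\big(J^0(m+v)-J^0(m+w)\big)&\ge\tfrac12[v-w]^2-\big([\rho]+\beta T[w]\big)[v-w]-24\tau[w]^2\\&\ge\tfrac14[v-w]^2-2[\rho]^2-(2\beta^2T^2+24\tau)[w]^2 .\end{aligned}$$
Lemma 4.2 and the inequality $\beta^2\le\tau$ complete the proof. ∎

### 4.4. Bound for the distance to controls with $k$ observations

**Proposition 4.4.** *If $m+v\in\mathcal A_{k,K}\cup\mathcal B_k$, then*
$$[v-w]^2\ge c_1K^{-2}e^{-6\vartheta}\,\frac{N\sigma^2}{R^2},$$
*where $c_1>0$ depends only on $T$ and $d$.*

*Proof.* Suppose first that $m+v\in\mathcal B_k$. Let $j=(\ell,\xi)$ be a receiver. By (4.7),
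$$w^j_t=\sum_{i=(\ell',\xi')}\Gamma_{\ell\ell'}\,Q_{\xi\xi'}\,\zeta^i_t,$$
where the sum runs over the sources in the block of $j$.

By (4.4), at least $nR/4$ of these sources lie outside $S_j$. Their terms are centered and independent. They are also independent of $v^j_t$ and of the remaining terms. Lemmas 3.2 and 4.1 therefore give
$$\mathbb E|v^j_t-w^j_t|^2\ge\frac{nR}4\cdot\frac{e^{-2\vartheta}}{R^2}\cdot\frac2n\cdot\beta^2\varsigma(t)=\frac{e^{-2\vartheta}\sigma^2\varsigma(t)}{2R^2}.$$
There are at least $N/128$ receivers, so
$$[v-w]_t\ge\tfrac1{16}e^{-\vartheta}\Lambda_t\qquad\text{for all }t\le T. \tag{4.10}$$

Now suppose that $m+v\in\mathcal A_{k,K}$, with feedback $a$. Put $\bar v_t=a(t,tm+W_t)-m$. Then $m+\bar v\in\mathcal B_k$. Moreover
$$\|v_t-\bar v_t\|\le K\int_0^t\|v_s\|\,ds,\qquad\text{and hence}\qquad[v-\bar v]_t\le Kt\,[v]_t .$$
Take $t_0=\min\big(T,e^{-2\vartheta}/(64K)\big)$. We apply (4.10) to $\bar v$ and use Lemma 4.2:
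$$\tfrac1{16}e^{-\vartheta}\Lambda_{t_0}\le[v-w]_{t_0}+Kt_0\big([v-w]_{t_0}+[w]_{t_0}\big)\le2[v-w]_{t_0}+\tfrac1{32}e^{-\vartheta}\Lambda_{t_0}.$$

In both cases, then, $[v-w]\ge\frac1{64}e^{-\vartheta}\Lambda_{t_0}$. By (4.6), $\Lambda_{t_0}^2\ge c\,t_0^2N\sigma^2/R^2$. Since $t_0\ge ce^{-2\vartheta}/K$, the claim follows. ∎

### 4.5. Proof of Theorem 2.3

Choose
$$\tau=\min\Big(\frac1{100},\frac{c_1}{8C_1}\Big)K^{-2}e^{-8\vartheta}.$$
By Propositions 4.3 and 4.4, every $\alpha\in\mathcal A_{k,K}\cup\mathcal B_k$ satisfies
$$J^0(\alpha)-J^0(m+w)\ge\frac{c_1\sigma^2e^{-6\vartheta}}{8K^2R^2}\ge\frac{c\,K^{-6}e^{-22\vartheta}}{R^2\log(R^2/\tau)}\ge\frac{c\,K^{-7}e^{-23\vartheta}}{R^2\log R}. \tag{4.11}$$
The last step uses $\log(R^2/\tau)\le CKe^\vartheta\log R$. By (4.1), the right-hand side has the required form.

It remains to make the terminal costs bounded from below. For $\epsilon>0$, replace the term $-b^i\cdot x$ of $g_i^0$ by $\log(e^{-b^i\cdot x}+\epsilon)$. The new function $g_i$ is smooth, convex and bounded from below. It satisfies
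$$|Dg_i|\le\tfrac12+4\tau+\sqrt2\beta\le1,\qquad D^2g_i\le(\tfrac14+\beta)I\le I .$$
Hence Assumption 2.1 holds.

The corresponding cost satisfies $J\ge J^0$. By dominated convergence, $J(m+w)\to J^0(m+w)$ as $\epsilon\to0$. Since
$$J(\alpha)-\mathcal V\ge J^0(\alpha)-J(m+w),$$
a small enough $\epsilon$, independent of $\alpha$, preserves half of the bound (4.11). ∎

## 5. Proof of the upper bound

We first approximate the optimal control by an algorithm in which information crosses one edge per step. We then remove the bound on the degrees.

Discard the edges with $h_e=0$. With the convention $1/\infty=0$, put
$$\omega_e=\|Dh_e\|_\infty+\kappa^{-1}\|D^2h_e\|_\infty,\qquad\bar h_e=h_e/\omega_e .$$
Then
$$F(a)=\sum_e\omega_e\bar h_e(a^j-a^i),\qquad\sum_{e\ni i}\omega_e\le2,\qquad\|D\bar h_e\|_\infty\le1,\qquad\|D^2\bar h_e\|_\infty\le\kappa. \tag{5.1}$$
The proof of (2.1) uses item 2 of Assumption 2.1 only through (5.1).

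### 5.1. A local algorithm

Let $\mathbb K=L^2(\Theta;\mathbb R^d)$, and consider on $\mathbb K^N$ the function
$$\Phi(a;y)=\frac12\|a\|^2+\sum_i\phi_i(a^i;y^i)+\int_\Theta F(a).$$
We need three cases.

- **(a)** $\Theta$ is a point, and $\phi_i(a^i;y^i)=y^i\cdot a^i$ with $y^i\in\mathbb B$.
- **(b)** $\Theta=[0,T]\times\Omega$, with the progressive $\sigma$-field and the measure $ds\otimes\mathbb P$. For a given $t$ and $y^i\in\mathbb R^d$,
$$\phi_i(a^i;y^i)=\mathbb E\,g_i\Big(y^i+\int_t^Ta^i_s\,ds+W^i_T-W^i_t\Big).$$
Here $\min\Phi(\cdot\,;y)=u(t,y)$.
- **(c)** The same as (b), with $t=0$ and with $Z^i$ in place of $y^i$. Here there is no parameter, and $\Phi=NJ$.

In each case $\phi_i$ is convex, and its gradient $\nabla\phi_i$ in $a^i$ is bounded by $C$ and is $C$-Lipschitz in $y^i$.

**Lemma 5.1.** *For every integer $r\ge0$ there is $A(y)\in\mathbb K^N$ with the following properties.*

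1. *$\Phi(A(y);y)-\min\Phi(\cdot\,;y)\le CN\varepsilon_r$, where $\varepsilon_r=(1+r)^{-2}e^{-cr/\sqrt\kappa}$.*
2. *The map $A$ is $C$-Lipschitz. In case (b), it is also continuous in $t$.*
3. *Let $S$ be the ball of radius $r$ around $i$ in the graph. Then $A^i$ depends only on $(y^j)_{j\in S}$. In case (c), $A^i$ is $\mathbb F^S$-progressive.*

*Proof.* Give $\mathbb K^E$ the norm $\|p\|^2=\sum_e\omega_e\|p_e\|^2$. The map $(Ba)_e=a^j-a^i$ has norm at most $2$. Let $\Psi(x)=\sum_e\omega_e\int_\Theta\bar h_e(x_e)$. By (5.1), its convex conjugate $\Psi^*$ is $\kappa^{-1}$-strongly convex, and $\|p\|^2\le CN$ on the domain of $\Psi^*$. Also $0\in\partial\Psi^*(0)$.

*One step.* For $\delta\in(0,1]$ with $\delta\ge1/\kappa$, and for $z=(a,p)$, define
$$\mathcal T_\delta(z)=\big(a+\nabla\phi(a;y)+B^*p,\ \ \partial\Psi^*(p)+(\delta-\kappa^{-1})p-Ba\big).$$
This operator is $1$-strongly monotone for the norm $\|z\|_\delta^2=\|a\|^2+\delta\|p\|^2$. We denote the dual norm by $\|\cdot\|_{\delta,*}$. Put
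$$\gamma=\frac{\sqrt\delta}4,\qquad M=\begin{pmatrix}I&-\gamma B^*\\-\gamma B&\delta I\end{pmatrix},\qquad\|z\|_M^2=\langle Mz,z\rangle .$$
Then $\frac12\|z\|_\delta^2\le\|z\|_M^2\le\frac32\|z\|_\delta^2$.

A step sends $z$ to the solution $z^+$ of $M(z-z^+)\in\gamma\mathcal T_\delta(z^+)$. Explicitly,
$$\begin{aligned}(1+\gamma)a^++\gamma\nabla\phi(a^+;y)&=a-\gamma B^*p,\\ \big(\delta+\gamma(\delta-\kappa^{-1})\big)p^++\gamma\,\partial\Psi^*(p^+)&\ni\delta p+\gamma B(2a^+-a).\end{aligned} \tag{5.2}$$
The first line is a strongly convex minimization for each agent separately. The second is a strongly convex minimization for each edge, pointwise on $\Theta$. Thus $z^+$ exists and is unique.

Consider steps from $z$ and $z'$ with parameters $y$ and $y'$. Subtract the two inclusions and pair the result with $z^+-z'^+$. Strong monotonicity gives
$$(1+\gamma/2)\,\|z^+-z'^+\|_M\le\|z-z'\|_M+C\gamma\|y-y'\|. \tag{5.3}$$

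Next, let $\varrho\in\mathcal T_\delta(z)$, which we call a residual at $z$. Then $\varrho^+=M(z-z^+)/\gamma$ is a residual at $z^+$. Pairing $\varrho-\varrho^+$ with $z-z^+=\gamma M^{-1}\varrho^+$ gives
$$(1+\gamma/2)\,\|\varrho^+\|_{M^{-1}}\le\|\varrho\|_{M^{-1}}. \tag{5.4}$$

*Stages.* A stage consists of $\lceil32/\sqrt\delta\rceil$ steps. The corresponding power of $1+\gamma/2$ is at least $16$. By (5.4), a stage divides $\|\varrho\|_{\delta,*}$ by at least $8$. By (5.3), it replaces $\|z-z'\|_\delta$ by at most $\frac18\|z-z'\|_\delta+C\|y-y'\|$.

Put $\delta_l=\max(4^{-l},\kappa^{-1})$. Start from $z_0=0$, with residual $\varrho_0=(\nabla\phi(0;y),0)$. For $l\geq1$, let $z_l=(a_l,p_l)$ be the result of a stage with parameter $\delta_l$, started from $z_{l-1}$. Since $\delta_l$ is nonincreasing, $a_l$ is $C$-Lipschitz in $y$, uniformly in $l$.

Passing from $\delta_{l-1}$ to $\delta_l$ multiplies the dual norm by at most $2$. It also adds $(0,(\delta_l-\delta_{l-1})p_{l-1})$ to the residual, and this vector has dual norm at most $C2^{-l}\sqrt N$. The residuals at the ends of the stages therefore satisfy
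$$\|\varrho_l\|_{\delta_l,*}\le\tfrac14\|\varrho_{l-1}\|_{\delta_{l-1},*}+C2^{-l}\sqrt N .$$
By induction,
$$\|\varrho_l\|_{\delta_l,*}\le C2^{-l}\sqrt N. \tag{5.5}$$

*The cost after $l$ stages.* Let $\Psi_l$ be the conjugate of $\Psi^*+\frac12(\delta_l-\kappa^{-1})\|\cdot\|^2$. Its gradient is $\delta_l^{-1}$-Lipschitz, and $0\le\Psi-\Psi_l\le C4^{-l}N$.

Write $\varrho_l=(\varrho',\varrho'')$. By the definition of $\mathcal T_{\delta_l}$, we have $p_l=\nabla\Psi_l(Ba_l+\varrho'')$. Convexity and smoothness at the point $Ba_l+\varrho''$ give, for every $a$,
$$\Psi_l(Ba)-\Psi_l(Ba_l)\ge\langle p_l,B(a-a_l)\rangle-\frac{\|\varrho''\|^2}{2\delta_l}.$$
From $a_l$ to $a$, the function $\frac12\|\cdot\|^2+\sum_i\phi_i$ increases by at least
$$\langle\varrho'-B^*p_l,\,a-a_l\rangle+\tfrac12\|a-a_l\|^2 .$$
The sum of these two lower bounds is at least $-\frac12\|\varrho_l\|^2_{\delta_l,*}$. With (5.5), this gives
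$$\Phi(a_l;y)-\min\Phi(\cdot\,;y)\le C4^{-l}N .$$

*Counting steps.* Let $l\geq0$ be the number of stages completed within $r$ steps, and put $A=a_l$. Then
$$r<33\sum_{j=1}^{l+1}\min(2^j,\sqrt\kappa).$$
In particular $4^{-l}\le C(1+r)^{-2}$. This proves item 1 when $r\le200\sqrt\kappa$.

If $r>200\sqrt\kappa$, the same inequality gives $l\ge\lfloor\log_2\sqrt\kappa\rfloor+r/(33\sqrt\kappa)-3$. Hence
$$4^{-l}\le C\kappa^{-1}4^{-r/(33\sqrt\kappa)}\le C\varepsilon_r,$$
provided the constant $c$ in $\varepsilon_r$ is small enough. This proves item 1.

*Continuity and locality.* The Lipschitz bound in item 2 was proved above. In case (b), $\nabla\phi$ is continuous in $t$, so the argument for (5.3) also gives continuity of each iterate in $t$.

By (5.2), each step extends the dependence on $y$ by at most one edge. In case (c),
$$\nabla\phi_i(a^i)_s=\mathbb E\Big[Dg_i\Big(Z^i+\int_0^Ta^i+W^i_T\Big)\,\Big|\,\mathcal F_s\Big].$$
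By independence, this map preserves the closed subspace of $\mathbb F^S$-progressive processes whenever $i\in S$. If the $i$-th right-hand side in the first line of (5.2) lies in this subspace, the minimizer over the subspace therefore solves the equation. Item 3 follows by induction on the steps. ∎

### 5.2. Reduction to bounded degree

**Lemma 5.2.** *Suppose that Assumption 2.1 holds with $\kappa=\infty$, and let $\epsilon\in(0,\frac12]$. There are weights $\omega_e'\ge0$ with $\sum_{e\ni i}\omega_e'\le2$, supported on a graph of maximal degree at most $C\epsilon^{-3}$, such that $F'(a)=\sum_e\omega_e'\bar h_e(a^j-a^i)$ satisfies $|F-F'|\le C\epsilon N$ on $\mathbb B^N$.*

*Proof.* Here $\sum_{e\ni i}\omega_e\le1$. Let $\eta=\epsilon^3/(30d)$. Round each $\omega_e$, independently and without bias, to one of the two adjacent multiples $\omega_e'$ of $\eta$. Then $|\omega_e'-\omega_e|\le\eta$ and $\operatorname{Var}\omega_e'\le\eta\omega_e$.

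For $a\in\mathbb B^N$ we have $0\le\bar h_e(a^j-a^i)\le2$. Bernstein's inequality gives
$$\mathbb P\big(|F'(a)-F(a)|>\epsilon N\big)\le2e^{-\epsilon^2N/(6\eta)}=2e^{-5dN/\epsilon}.$$
Take the $N$-th power of an $\epsilon$-net of $\mathbb B$, with at most $(3/\epsilon)^{dN}$ points. With probability greater than $\frac12$, we have $|F'-F|\le\epsilon N$ at all of these points.

The load $Y_i=\sum_{e\ni i}\omega_e'$ has mean at most $1$ and variance at most $\eta$. Since $Y_i\mathbf 1_{\{Y_i>2\}}\le2(Y_i-\mathbb EY_i)^2$, we have $\sum_iY_i\mathbf 1_{\{Y_i>2\}}\le4\eta N$ with probability at least $\frac12$.

Fix an outcome for which both events occur. Delete all edges at the agents with $Y_i>2$. This changes $F'$ by at most $8\eta N$ on $\mathbb B^N$. All loads are now at most $2$, so all degrees are at most $2/\eta$. Finally, $F$ and $F'$ each change by at most $2\epsilon N$ when every $a^i$ moves by at most $\epsilon$. The estimate therefore extends from the net to $\mathbb B^N$. ∎

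### 5.3. Proof of Theorem 2.4

Take $r=\lfloor\log k/(3\log\Delta)\rfloor$. Every ball of radius $2r$ contains at most $k$ agents, and $\varepsilon_r$ is bounded by the right-hand side of (2.1).

For $\mathcal B_k$, apply Lemma 5.1 in case (c). By Lemma 3.1, the control $\Pi A\in\mathcal B_k$ has loss at most $C\varepsilon_r$.

For state feedbacks, let $A_0$ be the map given by Lemma 5.1 in case (a), and let $A(t,x)$ be the map in case (b). Define
$$\tilde y^i(t,x)=\mathbb E\,Dg_i\Big(x^i+\int_t^TA^i(t,x)_s\,ds+W^i_T-W^i_t\Big),\qquad a(t,x)=\Pi A_0\big(\tilde y(t,x)\big).$$
The feedback $a$ is continuous and bounded. It is Lipschitz in $x$, with a constant $K_0$ that depends only on $T$ and $d$. Its $i$-th component uses only the states within distance $2r$ of $i$. It therefore defines a control in $\mathcal A_{k,K_0}$.

Let $\hat a$ minimize $\Phi(\cdot\,;x)$ in case (b). The function $\Phi(\hat a;\cdot)$ touches $u(t,\cdot)$ from above at $x$. Hence $Du(t,x)$ is given by the formula for $\tilde y$, with $\hat a$ in place of $A$. By the strong convexity of $\Phi$,
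$$\|\tilde y(t,x)-Du(t,x)\|^2\le T\|A(t,x)-\hat a\|^2\le CN\varepsilon_r .$$
Lemmas 5.1 and 3.1 also give $\mathcal E(a(t,x),\tilde y(t,x))\le CN\varepsilon_r$. By (3.2) and (3.1), the loss of the feedback $a$ is at most $C\varepsilon_r$. This proves (2.1).

For (2.2), we may take $\kappa=\infty$. Apply Lemma 5.2 with $\epsilon=(\log k)^{-2}$. The interaction $F'$ satisfies (5.1), on a graph with $\log\Delta\le C\log\log k$. In the model with interaction $F'$, the two controls just constructed have loss at most $C(\log\log k/\log k)^2$.

These controls take values in $\mathbb B^N$. On all such controls, the costs of the two models differ by at most $C\epsilon$. By Lemma 3.1, their values also differ by at most $C\epsilon$. This proves (2.2). ∎
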